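# ONE GRID FOR ALL CONTROLS: THE MESH COMPLEXITY OF ADAPTIVE MULTILEVEL SQP–METHODS WITH SEMILINEAR ELLIPTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive multilevel optimization methods refine one grid for a long sequence of different state and adjoint equations and never coarsen it. We bound the size of this grid for semilinear elliptic constraints, bisection grids and residual error estimators. The key is a minimax theorem: for right hand sides in the unit ball of a Hilbert space, one fixed grid is, up to constants, as efficient in the worst case as grids chosen optimally for each right hand side. We combine it with a marking rule that accumulates error indicators. If the lower order terms stay bounded in $L^2$ and two parameters are chosen suitably, then the grid of an entire optimization run is at most a constant multiple of the optimal grid for one worst-case linear simulation at a proportional tolerance. No convexity, second-order condition, convergence of the iterates or fine initial grid is required. Examples show that the bound fails for Dörfler, maximum and fixed-fraction marking. The number of optimization iterations is not estimated.

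**Key words.** PDE-constrained optimization, adaptive finite elements, trust-region SQP, mesh complexity, nonlinear approximation, minimax theorem.

## 1. Introduction.

This paper is concerned with the size of the grids that adaptive multilevel methods generate for problems of the form

$$\min_{y\in Y,\,u\in U} f(y,u)\quad\text{subject to}\quad C(y,u)=0. \tag{1.1}$$

Here $Y,U,V$ are Hilbert spaces, $C:Y\times U\to V^*$ is the weak form of a partial differential equation, and $f$ and $C$ are twice continuously differentiable.

Ziems and Ulbrich [26] solve (1.1) by an inexact trust-region SQP method that starts on a coarse grid. It refines whenever an a posteriori error estimator dominates the residual of the discrete optimality system. They prove that the infinite-dimensional residual tends to zero along a subsequence. Their stated motivation is that an accurate optimum should then cost only a few simulations.

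This can only be true if the final grid is not much larger than the grid of a simulation, which is far from evident. The state and adjoint equations change in every iteration, the iterates of a nonconvex problem need not converge, and every element created for an earlier iterate stays in the grid. We show that the expectation is nevertheless correct for semilinear elliptic constraints, provided that the marking rule is chosen appropriately.

Let $A$ be the linear principal part of the state and adjoint equations and let $H$ be the space of $L^2$ volume and Neumann data. For $r\in H$ let $\eta_{\mathcal T}(r)$ be the residual estimator of the Galerkin solution of $Aw=r$ on a bisection grid $\mathcal T$. Let $|\mathcal T|$ be the number of elements added to the initial grid. Our results are the following.

1\) *One grid serves all right hand sides* (Theorem 4.6). For every Hilbert space $Z$ that is continuously embedded in $H$ and every $n$,

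$$\min_{|\mathcal T|\le C_0n}\ \sup_{\|r\|_Z\le1}\eta_{\mathcal T}(r)\ \le\ C_1\sup_{\|r\|_Z\le1}\ \min_{|\mathcal T|\le n}\eta_{\mathcal T}(r). \tag{1.2}$$

The constants depend neither on $n$ nor on $Z$, which may be infinite-dimensional.

2\) *An optimization run needs the grid of one simulation* (Theorem 4.7). Let $N_H(\delta)$ be the number of added elements that an optimally adapted grid needs to reach $\eta_{\mathcal T}(r)\le\delta$ for the hardest single $r$ with $\|r\|_H\le1$. Suppose that the lower order terms stay bounded by $M$ in $H$ and that the optimizer converges on each fixed grid. Then Algorithm 3.1, with parameters satisfying (3.2), reaches an optimality residual $O(\varepsilon)$ on a grid with

$$|\mathcal T|\le C_*\,N_H(c_*\varepsilon/M). \tag{1.3}$$

The constants $C_*,c_*$ depend only on $A$ and the discretization. They do not depend on the objective, the regularization, the nonlinearity or the number of iterations. If the iterates converge to a nondegenerate stationary point, then the worst case can be replaced by the right hand side at that point, up to an additive constant (Corollary 4.9).

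3\) *The marking rule matters* (Theorem 7.1). We construct one-dimensional problems for which the right hand side of (1.3) is $O(\varepsilon^{-1})$. With Dörfler or maximum marking the SQP method creates at least $c\varepsilon^{-4/3}$ elements. If a fixed fraction of the elements is marked, it creates $e^{c/\varepsilon}$ elements. The last two rules are the ones suggested in [26].

For uniformly stable constraints that are not semilinear we prove a weaker statement: the grid is within a constant factor of the best single grid chosen with knowledge of all iterates (Theorem 4.3).

Algorithm 3.1 differs from the method of [26] in three respects. It merges the criteria for state and adjoint, it prescribes the marking, and it omits the safeguard [26, (3.23)], which involves norms that cannot be computed. As in [26], boundedness along the iteration is a hypothesis. Our bounds control the storage and the size of the discrete problems. They do not bound the number of iterations, and hence not the total work.

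Globally convergent adaptive methods have been extended to control constraints [14, 25] and nonsmooth objectives [1], as far as we know without bounds on the grids. For one fixed problem there is a mature theory of optimal rates [4, 6, 8, 23]. It includes linear-quadratic control [16] and, recently, all bulk parameters [11] and maximum marking [19]. Instance optimality is treated in [10, 13]. These results compare the adaptive grids with the best grids for a single solution.

The closest relatives of (1.2) that we know come from other areas. Dahlke, Novak and Sickel [9] show that nonlinear methods do not improve the order of optimal linear methods for data in Hilbert–Sobolev balls, but their optimal linear spaces are not finite element spaces. By Maurey's theorem [21], a bounded operator from a Hilbert space into $\ell^p$, $p<2$, factors through $\ell^2$ and a diagonal operator. This is a counterpart of (1.2) for algebraic rates in a basis, and it suggested our use of random signs and duality. Litvak and Tikhomirov [20] compare linear and nonlinear approximation of Gaussian vectors in the mean, which parallels the first step of our proof. We have not found (1.2) or (1.3) in the literature. The marking rule is a tool assembled from known ideas: Dörfler's criterion [12], the modified errors of tree approximation [3, 5], and charging arguments for covering problems [2, 18].

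Section 2 fixes the notation, section 3 states the algorithm and the assumptions, and section 4 contains the analysis. Section 5 comments on the implementation. Section 6 verifies the assumptions for residual estimators, and section 7 gives applications and counterexamples.

## 2. Optimality conditions and discretization.

**2.1. Optimality conditions.** We write $p=(y,u,\lambda)$ and $w=(y,\lambda)\in W:=Y\times V$, and we set $\widehat W:=V\times Y$. With the Lagrangian $l(p)=f(y,u)+\langle\lambda,C(y,u)\rangle$, the residual of the state and adjoint equations is

$$G(p):=(C(y,u),\,l_y(p))\in\widehat W^*.$$

A triple $p$ is stationary if

$$\operatorname{res}(p):=\|G(p)\|_{\widehat W^*}+\|l_u(p)\|_{U^*}$$

vanishes.

**2.2. Discretized problem.** Let $\mathcal T_0$ be a conforming simplicial grid of a bounded polyhedral Lipschitz domain $\Omega\subset\mathbb R^d$, labelled for newest vertex bisection as in [24]. A *grid* is a conforming refinement of $\mathcal T_0$ by finitely many bisections.

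Let $B(\mathcal T)$ be the set of simplices that were bisected on the way from $\mathcal T_0$ to $\mathcal T$. Then $|\mathcal T|:=\#B(\mathcal T)=\#\mathcal T-\#\mathcal T_0$, and only finitely many grids satisfy $|\mathcal T|\le n$. We write $\mathcal T\le\mathcal T'$ if $B(\mathcal T)\subset B(\mathcal T')$. For $\mathcal M\subset\mathcal T$, the grid $\operatorname{refine}(\mathcal T,\mathcal M)$ is the coarsest refinement of $\mathcal T$ in which all elements of $\mathcal M$ are bisected.

We use two known properties. First, any two grids have an overlay $\mathcal T\oplus\mathcal S$, which is a grid with $B(\mathcal T\oplus\mathcal S)=B(\mathcal T)\cup B(\mathcal S)$; see [8, 23]. Second, if $\mathcal T_{j+1}=\operatorname{refine}(\mathcal T_j,\mathcal M_j)$ for $0\le j<k$, then

$$|\mathcal T_k|\le C_{\rm cl}\sum_{j<k}\#\mathcal M_j, \tag{2.1}$$

where $C_{\rm cl}$ depends only on $\mathcal T_0$; see [4, 24].

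Let $Y_{\mathcal T}\subset Y$, $U_{\mathcal T}\subset U$, $V_{\mathcal T}\subset V$ be finite-dimensional spaces that grow under refinement. The unions of the $Y_{\mathcal T}$ and of the $V_{\mathcal T}$ are assumed to be dense. Define $W_{\mathcal T}$ and $\widehat W_{\mathcal T}$ accordingly, and let $\|g\|_{\mathcal T}$ be the norm of the restriction of $g\in\widehat W^*$ to $\widehat W_{\mathcal T}$.

As in [26, (3.30)], the control space is chosen such that $\|l_u(p)\|_{U^*}=\|l_u(p)\|_{U_{\mathcal T}^*}$ for discrete $p$. The residual of the discrete optimality system is then

$$\chi_{\mathcal T}(p):=\|G(p)\|_{\mathcal T}+\|l_u(p)\|_{U^*}.$$

## 3. A multilevel algorithm without coarsening.

### 3.1. Main components of the algorithm.

**3.1.1. The optimization step.** An optimization step replaces a discrete triple by another one on the same grid. Our main example is one iteration of the composite-step trust-region SQP method of [17, 26], including the computation of the new adjoint state. It is restarted with an admissible radius after each change of the grid. The bounds on the grids hold for any other step as well.

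**3.1.2. Error estimators.** Let $\mathbb F$ be a family of maps $F:W\to\widehat W^*$. To each discrete triple $p=(y,u,\lambda)$ we assign a *frozen system* $F_p\in\mathbb F$ with $F_p(y,\lambda)=G(p)$. One choice is

$$F_p(y',\lambda')=(C(y',u),\,l_y(y,u,\lambda')).$$

For semilinear problems we freeze all lower order terms instead; see A.6 below.

For $F\in\mathbb F$, $w\in W_{\mathcal T}$ and $K\in\mathcal T$ let $\eta_{\mathcal T}(K;F,w)\ge0$ be an error indicator. For $\mathcal R\subset\mathcal T$ we set

$$\eta_{\mathcal T}(\mathcal R;F,w)^2:=\sum_{K\in\mathcal R}\eta_{\mathcal T}(K;F,w)^2,$$

and we omit $\mathcal R$ if $\mathcal R=\mathcal T$.

**3.1.3. Refinement of the grids.** Every simplex $K$ has an account $b_K$, which is zero when $K$ is created. Let $\theta\in[0,1)$, and let indicators $\eta_K$, $K\in\mathcal T$, be given with $\eta^2=\sum_K\eta_K^2>0$. Let $\tau>0$ be the largest of the numbers $\eta_K^2$ for which $\sum_{\eta_K^2\ge\tau}\eta_K^2\ge\theta\eta^2$. We set

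$$b_K\leftarrow b_K+\min\{1,\eta_K^2/\tau\}\quad(K\in\mathcal T),\qquad \mathcal M:=\{K\in\mathcal T: b_K\ge1\}. \tag{3.1}$$

We call the increment of $b_K$ the *payment* to $K$. The set $\mathcal M$ contains all elements with $\eta_K^2\ge\tau$, so it satisfies Dörfler's criterion. The accounts are kept when the iterate changes.

### 3.2. The multilevel algorithm.

**3.2.1. Assumptions.** There are constants $C_s,C_d>0$, $C_r\ge1$ and $q\in(0,1)$ such that A.1–A.4 hold for all $F\in\mathbb F$, $\mathcal T\le\mathcal T'$, $w,z\in W_{\mathcal T}$ and $w'\in W_{\mathcal T'}$.

**A.1.** $\eta_{\mathcal T}(\mathcal T\cap\mathcal T';F,w)\le\eta_{\mathcal T'}(F,w')+C_s\|w-w'\|_W$.

**A.2.** $\eta_{\mathcal T'}(F,w)^2\le\eta_{\mathcal T}(F,w)^2-q\,\eta_{\mathcal T}(\mathcal T\setminus\mathcal T';F,w)^2$.

**A.3.** $\|F(w)\|_{\mathcal T'}\le C_r\big(\eta_{\mathcal T}(\mathcal T\setminus\mathcal T';F,w)+\|F(w)\|_{\mathcal T}\big)$.

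**A.4.** $\|w-z\|_W\le C_d\|F(w)-F(z)\|_{\mathcal T}$.

These are versions of standard axioms [6] for inexact discrete solutions. They concern only the frozen systems, so no stability of the coupled optimality system is assumed. We set

$$\Lambda:=1+C_sC_dC_r.$$

Two further assumptions are used where stated.

**A.5.** If infinitely many optimization steps are performed on a fixed grid $\mathcal T$, then $\liminf\chi_{\mathcal T}=0$ along these steps.

For the SQP method, A.5 follows from [26, Theorem 4.14, (3.28), (3.32)] applied to the discrete problem; see also [17]. That result requires that $f$, $C$ and their first two derivatives be bounded on an open convex set containing the iterates and trial points. It also requires bounded inverses of the discrete Jacobians $C_y$ there, and bounded multipliers and Hessian approximations.

**A.6** (semilinear structure)**.** There are an isomorphism $A:W\to\widehat W^*$, a Hilbert space $H$ and a compact linear map $J:H\to\widehat W^*$ such that $\mathbb F$ consists of the maps $F_r(w)=Aw-Jr$, $r\in H$. Each $\eta_{\mathcal T}(K;F_r,w)^2$ is a continuous quadratic form in $(r,w)$. We write $F_p=F_{r(p)}$.

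Thus $r(p)$ collects the control, the nonlinearity and the derivative of the objective.

**3.2.2. Statement of the algorithm.**

ALGORITHM 3.1.

*S.0. Choose $\varepsilon\ge0$, $\theta\in[0,1)$, $\tilde c\ge1$ and a discrete triple $p$ on $\mathcal T:=\mathcal T_0$.*

*S.1. Compute $\chi=\chi_{\mathcal T}(p)$ and $\eta=\eta_{\mathcal T}(F_p,w)$.*

*S.2. If $\eta>\max\{\tilde c\chi,\varepsilon\}$, determine $\mathcal M$ by (3.1), replace $\mathcal T$ by $\operatorname{refine}(\mathcal T,\mathcal M)$, keep $p$ and go to S.1.*

*S.3. If $\eta\le\varepsilon$ and $\chi\le\varepsilon$, stop.*

*S.4. Perform one optimization step on $\mathcal T$ and go to S.1.*

We number the refinement steps by $j=0,1,\dots$. Step $j$ is taken at the iterate $p_j$ with estimator $\eta_j>0$, and it leads from $\mathcal T_j$ to $\mathcal T_{j+1}$. We put $\delta_k:=\min_{j<k}\eta_j$. The analysis requires

$$\theta\le\frac1{8\Lambda^2},\qquad\tilde c\ge4\Lambda. \tag{3.2}$$

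Section 5 describes a variant that needs no knowledge of $\Lambda$.

## 4. Complexity analysis.

In this section A.1–A.4 and (3.2) are always in force.

**4.1. Auxiliary estimates.** By A.3 and density, every iterate satisfies

$$\operatorname{res}(p)\le C_r(\eta+\chi),\qquad\text{and in particular}\quad\operatorname{res}(p_j)\le2C_r\eta_j. \tag{4.1}$$

The accuracy to which a system $F$ can be solved on a grid $\mathcal S$ is

$$E_{\mathcal S}(F):=\inf_{z\in W_{\mathcal S}}\big(\eta_{\mathcal S}(F,z)+\|F(z)\|_{\mathcal S}\big).$$

The first lemma is a form of Stevenson's comparison argument [23].

LEMMA 4.1. *For all grids $\mathcal T,\mathcal S$, all $F\in\mathbb F$ and all $w\in W_{\mathcal T}$,*

$$\eta_{\mathcal T}(F,w)\le\Lambda\big(\eta_{\mathcal T}(\mathcal T\cap B(\mathcal S);F,w)+\|F(w)\|_{\mathcal T}+E_{\mathcal S}(F)\big).$$

*Proof.* Let $\mathcal T'=\mathcal T\oplus\mathcal S$ and $\mathcal R=\mathcal T\setminus\mathcal T'=\mathcal T\cap B(\mathcal S)$, and let $z\in W_{\mathcal S}$. We use A.4 on $\mathcal T'$ and then A.3 for $\mathcal T\le\mathcal T'$ and for $\mathcal S\le\mathcal T'$. This gives

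$$\|w-z\|_W\le C_dC_r\big(\eta_{\mathcal T}(\mathcal R;F,w)+\|F(w)\|_{\mathcal T}+\eta_{\mathcal S}(F,z)+\|F(z)\|_{\mathcal S}\big).$$

By A.1 and A.2,

$$\eta_{\mathcal T}(F,w)\le\eta_{\mathcal T}(\mathcal R;F,w)+\eta_{\mathcal T}(\mathcal T\cap\mathcal T';F,w)\le\eta_{\mathcal T}(\mathcal R;F,w)+\eta_{\mathcal S}(F,z)+C_s\|w-z\|_W.$$

Combine the two estimates and take the infimum over $z$. ∎

The second lemma turns a random grid into a deterministic one.

LEMMA 4.2. *Let $\mathbf S$ be a random grid with $|\mathbf S|\le n$, and let $\beta\in(0,1)$. There is a grid $\mathcal T$ with $|\mathcal T|\le C_{\rm cl}n/\beta$ such that $\mathbb P(K\in B(\mathbf S))\le\beta$ for all $K\in\mathcal T$.*

*Proof.* Let $\mathcal P$ be the set of simplices $K$ with $\mathbb P(K\in B(\mathbf S))>\beta$. The sum of these probabilities over all simplices is $\mathbb E|\mathbf S|\le n$, so $\#\mathcal P\le n/\beta$. Starting from $\mathcal T_0$, replace $\mathcal T$ by $\operatorname{refine}(\mathcal T,\mathcal T\cap\mathcal P)$ until $\mathcal T\cap\mathcal P=\emptyset$. No simplex is marked twice. Hence the process stops, and (2.1) gives the bound. ∎

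**4.2. Comparison with the best grid in hindsight.** We say that a grid $\mathcal S$ *resolves step $j$* if $E_{\mathcal S}(F_{p_j})\le\eta_j/(4\Lambda)$.

THEOREM 4.3. *A grid $\mathcal S$ resolves at most $16\Lambda^2|\mathcal S|$ refinement steps of Algorithm 3.1. If it resolves all steps $j<k$, then*

$$|\mathcal T_k|\le16\Lambda^2C_{\rm cl}|\mathcal S|.$$

*Proof.* Let $P_j$ be the sum of all payments in step $j$, and let $\eta_K$ and $\tau$ belong to this step. Then $1\le P_j\le\eta_j^2/\tau$. The maximality of $\tau$ gives $\sum_{\eta_K^2>\tau}\eta_K^2\le\theta\eta_j^2$.

Suppose that $\mathcal S$ resolves step $j$, and let $\mathcal R=\mathcal T_j\cap B(\mathcal S)$. By S.2 and (3.2) we have $\|G(p_j)\|_{\mathcal T_j}\le\eta_j/(4\Lambda)$. Lemma 4.1 therefore yields $\sum_{K\in\mathcal R}\eta_K^2\ge\eta_j^2/(4\Lambda^2)$. The payments to $\mathcal R$ in this step amount to at least

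$$\sum_{K\in\mathcal R,\ \eta_K^2\le\tau}\frac{\eta_K^2}{\tau}\ \ge\ \Big(\frac1{4\Lambda^2}-\theta\Big)\frac{\eta_j^2}\tau\ \ge\ \frac{P_j}{8\Lambda^2}.$$

A simplex is bisected as soon as its account reaches 1, and no payment exceeds 1. So each simplex receives less than 2 during the whole run. Summation over $B(\mathcal S)$ shows that the sum of $P_j$ over all resolved steps is at most $16\Lambda^2|\mathcal S|$. Since $P_j\ge1$, the first claim follows.

Every marked simplex has received at least 1 and is marked only once. Hence $\sum_{j<k}\#\mathcal M_j\le\sum_{j<k}P_j$, and (2.1) gives the second claim. ∎

By A.2 and A.3, $E_{\mathcal S}(F)\le(1+C_r)E_{\mathcal T}(F)$ for $\mathcal T\le\mathcal S$. Thus any method that solves the visited systems accurately and never coarsens ends with a grid that is accurate for all of them. It remains to find out how large such a grid must be. The overlay of the individual optimal grids gives a bound that grows with the number of iterates. The next subsection removes this factor.

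**4.3. One grid for all right hand sides.** From now on we also assume A.6. By A.4 and $\dim W_{\mathcal T}=\dim\widehat W_{\mathcal T}$, there is a unique $w_{\mathcal T}(r)\in W_{\mathcal T}$ with $\|F_r(w_{\mathcal T}(r))\|_{\mathcal T}=0$, and it is linear in $r$. We abbreviate

$$\eta_{\mathcal T}(\mathcal R;r):=\eta_{\mathcal T}(\mathcal R;F_r,w_{\mathcal T}(r)).$$

Its square is a nonnegative quadratic form in $r$, so it is a seminorm on $H$. Since $E_{\mathcal S}(F_r)\le\eta_{\mathcal S}(r)$, Lemma 4.1 gives, with $\Gamma:=2\Lambda^2$,

$$\eta_{\mathcal T}(r)^2\le\Gamma\big(\eta_{\mathcal T}(\mathcal T\cap B(\mathcal S);r)^2+\eta_{\mathcal S}(r)^2\big)\quad\text{for all }\mathcal T,\mathcal S, \tag{4.2}$$

$$\eta_{\mathcal T}(r)\le\Lambda\,\eta_{\mathcal S}(r)\quad\text{for }\mathcal S\le\mathcal T. \tag{4.3}$$

For a Hilbert space $Z$ continuously embedded in $H$ and for $\delta>0$ we define

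$$N(r,\delta):=\min\{|\mathcal T|:\eta_{\mathcal T}(r)\le\delta\},\qquad N_Z(\delta):=\sup_{\|r\|_Z\le1}N(r,\delta).$$

In the definition of $N_Z$, each right hand side has its own optimal grid.

LEMMA 4.4. *$N_Z(\delta)$ is finite.*

*Proof.* It suffices to treat $Z=H$. Let $\mathcal U_0=\mathcal T_0$ and $\mathcal U_{i+1}=\operatorname{refine}(\mathcal U_i,\mathcal U_i)$. Every grid is coarser than some $\mathcal U_i$. For $w=A^{-1}Jr$, A.4 gives

$$\|w-w_{\mathcal U_i}(r)\|_W\le(1+C_d\|A\|)\operatorname{dist}(w,W_{\mathcal U_i}).$$

Since $J$ is compact, this tends to zero uniformly for $\|r\|_H\le1$. By A.1 with equal grids and by A.2, the finite numbers $s_i=\sup_{\|r\|_H\le1}\eta_{\mathcal U_i}(r)$ satisfy $s_{i+1}\le\sqrt{1-q}\,s_i+o(1)$. Hence $s_i\to0$. ∎

We first construct a grid that is good on average.

LEMMA 4.5. *Suppose that $\min_{|\mathcal T|\le n}\eta_{\mathcal T}(r)\le\delta\|r\|_Z$ for all $r\in Z$. Let $r_1,\dots,r_m$ lie in the unit ball of $Z$, and let $\mu_i\ge0$ with $\sum_i\mu_i=1$. Then there is a grid $\mathcal T$ with*

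$$|\mathcal T|\le12\Gamma^2C_{\rm cl}n,\qquad\sum_i\mu_i\,\eta_{\mathcal T}(r_i)^2\le2\Gamma\delta^2.$$

*Proof.* Let $\xi_i$ be independent uniformly distributed signs, and let $\mathbf r=\sum_i\xi_i\sqrt{\mu_i}\,r_i$.

Let $Q$ be a nonnegative quadratic form, and let $(Q_{ik})$ be its Gram matrix for the vectors $\sqrt{\mu_i}\,r_i$. Then $Q(\mathbf r)=\sum_iQ_{ii}+2\sum_{i<k}\xi_i\xi_kQ_{ik}$ and $Q_{ik}^2\le Q_{ii}Q_{kk}$. Therefore

$$\mathbb E\,Q(\mathbf r)=\sum_i\mu_iQ(r_i),\qquad\mathbb E\big[Q(\mathbf r)^2\big]=\Big(\sum_iQ_{ii}\Big)^2+4\sum_{i<k}Q_{ik}^2\le3\big(\mathbb E\,Q(\mathbf r)\big)^2. \tag{4.4}$$

Since $Z$ is a Hilbert space, we may take $Q=\|\cdot\|_Z^2$ and obtain $\mathbb E\|\mathbf r\|_Z^2\le1$.

For each choice of the signs pick a grid $\mathbf S$ with $|\mathbf S|\le n$ and $\eta_{\mathbf S}(\mathbf r)\le\delta\|\mathbf r\|_Z$. Let $\mathcal T$ be the grid of Lemma 4.2 for $\beta=1/(12\Gamma^2)$. For $K\in\mathcal T$, the Cauchy–Schwarz inequality and (4.4) give

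$$\mathbb E\big[\mathbf 1_{\{K\in B(\mathbf S)\}}\,\eta_{\mathcal T}(K;\mathbf r)^2\big]\le\sqrt{3\beta}\ \mathbb E\big[\eta_{\mathcal T}(K;\mathbf r)^2\big]=\frac1{2\Gamma}\,\mathbb E\big[\eta_{\mathcal T}(K;\mathbf r)^2\big].$$

This holds although $\mathbf S$ depends on $\mathbf r$. Taking expectations in (4.2), with $\mathbf S$ in place of $\mathcal S$, we find

$$\mathbb E\big[\eta_{\mathcal T}(\mathbf r)^2\big]\le\tfrac12\,\mathbb E\big[\eta_{\mathcal T}(\mathbf r)^2\big]+\Gamma\delta^2.$$

The first identity in (4.4) completes the proof. ∎

THEOREM 4.6. *Let A.1–A.4 and A.6 hold, and let $Z$ be a Hilbert space continuously embedded in $H$. Let $n\in\mathbb N_0$ and $\delta\ge0$. Suppose that every $r$ in the unit ball of $Z$ has a grid $\mathcal T$ with $|\mathcal T|\le n$ and $\eta_{\mathcal T}(r)\le\delta$. Then there is one grid $\mathcal S$ with*

$$|\mathcal S|\le192\Lambda^6C_{\rm cl}^2\,n\qquad\text{and}\qquad\eta_{\mathcal S}(r)\le4\Lambda^2\delta\,\|r\|_Z\quad\text{for all }r\in Z.$$

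*Proof.* By homogeneity the hypothesis of Lemma 4.5 holds. Let $r_1,\dots,r_m$ lie in the unit ball. Consider the finite matrix with entries $\eta_{\mathcal T}(r_i)^2$, where $|\mathcal T|\le n_1:=12\Gamma^2C_{\rm cl}n$. By Lemma 4.5 and von Neumann's minimax theorem for matrix games, there is a random grid $\mathbf S$ with

$$|\mathbf S|\le n_1,\qquad\mathbb E\big[\eta_{\mathbf S}(r_i)^2\big]\le2\Gamma\delta^2\quad\text{for all }i.$$

Let $\mathcal S$ be the grid of Lemma 4.2 for $\beta=1/(2\Gamma)$. Then $|\mathcal S|\le n_2:=2\Gamma C_{\rm cl}n_1=192\Lambda^6C_{\rm cl}^2n$. We apply (4.2) to the pair $(\mathcal S,\mathbf S)$ and take expectations:

$$\eta_{\mathcal S}(r_i)^2\le\Gamma\sum_{K\in\mathcal S}\mathbb P(K\in B(\mathbf S))\,\eta_{\mathcal S}(K;r_i)^2+2\Gamma^2\delta^2\le\tfrac12\eta_{\mathcal S}(r_i)^2+2\Gamma^2\delta^2.$$

Thus $\eta_{\mathcal S}(r_i)\le2\Gamma\delta=4\Lambda^2\delta$ for all $i$.

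Finally, suppose that each of the finitely many grids with $|\mathcal S|\le n_2$ violated this bound at some point of the unit ball. One such point for each grid would form a finite family that contradicts what we have just shown. ∎

This proves (1.2). In particular, let $p=(y,u,\lambda)$ consist of any control with an exact state and adjoint. Then $(y,\lambda)=A^{-1}Jr(p)$. By A.3, the grid $\mathcal S$ for $Z=H$ approximates $(y,\lambda)$ with an error of at most $4\Lambda^2C_r\|A^{-1}\|\,\delta\,\|r(p)\|_H$.

**4.4. Global convergence and size of the grids.** We set

$$C_*:=3072\,\Lambda^8C_{\rm cl}^3,\qquad c_*:=\frac1{32\Lambda^4}.$$

THEOREM 4.7. *Let A.1–A.4, A.6 and (3.2) hold. Suppose that $\|r(p_j)\|_H\le M$ in all refinement steps of Algorithm 3.1, where $M>0$.*

*(a) Whatever the optimization steps are, every grid $\mathcal T_k$, $k\ge1$, satisfies $|\mathcal T_k|\le C_*N_H(c_*\delta_k/M)$.*

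*(b) If A.5 holds and $\varepsilon>0$, then the algorithm stops. Its final iterate and grid satisfy*

$$\operatorname{res}(p)\le2C_r\varepsilon,\qquad|\mathcal T|\le C_*N_H(c_*\varepsilon/M).$$

*(c) If A.5 holds and $\varepsilon=0$, then the algorithm stops at a stationary point or $\liminf\operatorname{res}=0$ along the iterates.*

*Proof.* Let $t>0$. We apply Theorem 4.6 with $Z=H$, $\delta=c_*t/M$ and $n=N_H(\delta)$, which is finite by Lemma 4.4. The resulting grid $\mathcal S_t$ satisfies

$$E_{\mathcal S_t}(F_{p_j})\le\eta_{\mathcal S_t}(r(p_j))\le\frac t{8\Lambda^2}\quad\text{for all }j.$$

Hence $\mathcal S_t$ resolves every step with $\eta_j\ge t$. For $t=\delta_k$, Theorem 4.3 gives (a). The same theorem shows that, for each $t>0$, only finitely many steps have $\eta_j\ge t$.

Let $\varepsilon>0$. All refinement steps have $\eta_j>\varepsilon$, so the grid is eventually fixed. If the algorithm did not stop, A.5 would produce an iterate on this grid with $\chi\le\varepsilon/\tilde c$. Since this iterate causes no refinement, it has $\eta\le\varepsilon$ and passes S.3, a contradiction. The estimates in (b) follow from (4.1) and (a).

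Let $\varepsilon=0$. If the algorithm stops, then $\operatorname{res}(p)=0$ by (4.1). If it refines infinitely often, then $\eta_j\to0$ and hence $\operatorname{res}(p_j)\to0$. Otherwise $\eta\le\tilde c\chi$ on the last grid, and A.5 and (4.1) give (c). ∎

The bound in (b) is sharp up to the constants, because simulation is a special case. If $r(p)\equiv r$, then A.1 and A.4 show that $\eta_{\mathcal T}(r)\le\Lambda\varepsilon$ on every grid on which S.3 can be passed. For the worst $r$ with $\|r\|_H\le M$, such a grid has $|\mathcal T|\ge N_H(\Lambda\varepsilon/M)$.

Refinement takes place only at nearly stationary points. Their right hand sides are often close to a much smaller set than the ball of $H$, and the algorithm profits from this without knowing that set.

THEOREM 4.8. *Let A.1–A.4, A.6 and (3.2) hold, let $Z$ be a Hilbert space continuously embedded in $H$, and let $M,L>0$. Suppose that $r(p_j)=z_j+e_j$ with $\|z_j\|_Z\le M$ and $\|e_j\|_H\le L\eta_j$ for all $j<k$. Then*

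$$|\mathcal T_k|\le C_*\big(N_Z(c_*\delta_k/M)+N_H(c_*/L)\big).$$

*Proof.* Let $\mathcal S_1$ be the grid of Theorem 4.6 for $Z$ and $\delta=c_*\delta_k/M$. Let $\mathcal S_2$ be the one for $H$ and $\delta=c_*/L$. By (4.3), the overlay $\mathcal S=\mathcal S_1\oplus\mathcal S_2$ satisfies

$$\eta_{\mathcal S}(r(p_j))\le\Lambda\big(\eta_{\mathcal S_1}(z_j)+\eta_{\mathcal S_2}(e_j)\big)\le\frac{\delta_k+\eta_j}{8\Lambda}\le\frac{\eta_j}{4\Lambda}\qquad(j<k).$$

Since $|\mathcal S|\le|\mathcal S_1|+|\mathcal S_2|$, Theorem 4.3 gives the claim. ∎

COROLLARY 4.9. *Let A.1–A.4, A.6 and (3.2) hold, and let the optimization steps be independent of $\varepsilon$. Suppose that for $\varepsilon=0$ the $p_j$ converge to a stationary point $\bar p$. Suppose also that the derivative of $(G,l_u)$ at $\bar p$ is boundedly invertible and that $r$ is Lipschitz continuous near $\bar p$. Then there is $N_0$ such that, for every $\varepsilon>0$, all grids of the run with tolerance $\varepsilon$ satisfy*

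$$|\mathcal T|\le C_*N(r(\bar p),c_*\varepsilon)+N_0.$$

*Proof.* Near $\bar p$, the distance $\|p-\bar p\|$ is bounded by a multiple of $\operatorname{res}(p)$. By (4.1) there is $L$ with $\|r(p_j)-r(\bar p)\|_H\le L\eta_j$ for large $j$. Since $\eta_j>0$, this holds for all $j$ after enlarging $L$. We apply Theorem 4.8 with $M=1$ and the space $Z$ whose unit ball is $\{t\,r(\bar p):|t|\le1\}$.

It remains to note that the run with tolerance $\varepsilon$ is an initial part of the run with tolerance 0. Their decisions in S.2 differ only if $\tilde c\chi<\eta\le\varepsilon$, and then the former run stops. ∎

The conditioning of the optimality system enters only through the additive constant $N_0$.

## 5. Implementation.

**5.1. Cost of the marking.** Rule (3.1) stores one number per element, and $\tau$ can be found in linear time [22]. While the iterate is kept, each refinement multiplies $\eta^2$ by at most $1-q\theta$, by A.2. So for $\theta,\varepsilon>0$, an iterate with estimator $\eta>\varepsilon$ causes at most $\lceil2\log(\eta/\varepsilon)/(q\theta)\rceil$ consecutive refinements.

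**5.2. A variant without unknown constants.** The choice $\theta=0$ is always admissible. Under A.6 the condition on $\tilde c$ can be removed too, by using the indicators $\eta_{\mathcal T}(K;r(p))$ in S.1. The proof of Theorem 4.3 then applies Lemma 4.1 to $w_{\mathcal T}(r(p))$, whose discrete residual vanishes. Estimate (4.1) becomes

$$\operatorname{res}(p)\le C_r\eta+(1+C_d\|A\|)\chi.$$

Theorem 4.7 thus holds for every $\tilde c\ge1$, with a different constant in the bound for $\operatorname{res}(p)$. In the setting of section 6 with the energy norm, $w-w_{\mathcal T}(r(p))$ is the discrete Riesz representative of $G(p)$. It is computed anyway when $\|G(p)\|_{\mathcal T}$ is evaluated exactly.

**5.3. Computing a common grid in advance.** As long as there is $r$ with $\|r\|_Z\le1$ and $\eta_{\mathcal T}(r)>\delta$, apply (3.1) to its indicators and refine. Finding such an $r$ is an eigenvalue problem for the quadratic form $\eta_{\mathcal T}(\cdot)^2$. By the proof of Theorem 4.7, this loop ends with a grid that has accuracy $\delta$ on the whole unit ball and satisfies $|\mathcal T|\le C_*N_Z(c_*\delta)$.

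## 6. Residual error estimators for inexact states and adjoints.

Let $\partial\Omega=\Gamma_D\cup\Gamma_N$ be resolved by $\mathcal T_0$, and let $Y=V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$. Consider

$$a(y,v)=\int_\Omega(\kappa\nabla y\cdot\nabla v+c_0\,yv)\,dx,$$

where $\kappa$ is symmetric positive definite and constant on each element of $\mathcal T_0$. The number $c_0\in\{0,1\}$ is chosen such that $a$ is coercive. Let $Y_{\mathcal T}=V_{\mathcal T}$ be the Lagrange space of a fixed degree.

For data $(g,g_N)\in H_0:=L^2(\Omega)\times L^2(\Gamma_N)$ and $y\in Y_{\mathcal T}$, the residual is

$$R(v)=a(y,v)-(g,v)_{L^2(\Omega)}-(g_N,v)_{L^2(\Gamma_N)}.$$

With $h_K=\operatorname{vol}(K)^{1/d}$, its squared indicator is

$$h_K^2\,\|g+\operatorname{div}\kappa\nabla y-c_0y\|_{L^2(K)}^2+h_K\,\|j(y)\|_{L^2(\partial K\setminus\Gamma_D)}^2. \tag{6.1}$$

Here $j(y)$ is the jump of $\kappa\nabla y\cdot\nu$ on interior facets and equals $g_N-\kappa\nabla y\cdot\nu$ on $\Gamma_N$.

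We set $H=H_0\times H_0$ and $A(y,\lambda)=(a(y,\cdot),a(\cdot,\lambda))$, and we let $J$ map data to functionals. The indicator $\eta_{\mathcal T}(K;F_r,w)^2$ is the sum of (6.1) for the two components.

PROPOSITION 6.1. *If $G(p)=A(y,\lambda)-Jr(p)$ with $r(p)\in H$, then A.1–A.4 and A.6 hold. The constants depend only on $a$, $\Omega$, $\Gamma_D$, $\mathcal T_0$ and the polynomial degree.*

*Proof.* It suffices to treat one component. Coercivity gives A.4. Together with the compactness of the embedding $Y\subset L^2(\Omega)$ and of the trace map, it also gives A.6.

For $K\in\mathcal T\cap\mathcal T'$ and $y\in Y_{\mathcal T}$, (6.1) has the same value on both grids. The triangle inequality and inverse estimates on $\mathcal T'$ then give A.1, as in [8].

A bisection multiplies $h_K$ by $2^{-1/d}$ and creates no new jumps of $\kappa\nabla y$. This gives A.2 with $q=1-2^{-1/d}$.

For A.3 let $v\in Y_{\mathcal T'}$. Following [8], we use a Scott–Zhang operator $I$ onto $Y_{\mathcal T}$ with a special choice of averaging sets: for each free node that belongs to an element of $\mathcal T\cap\mathcal T'$, we average over such an element. Since $v$ is a polynomial there, $v-Iv$ vanishes on all elements of $\mathcal T\cap\mathcal T'$. Elementwise integration by parts and the approximation properties of $I$ bound $|R(v-Iv)|$ by a multiple of $\|v\|_{H^1}$ times the estimator on $\mathcal T\setminus\mathcal T'$. The $H^1$-stability of $I$ bounds $|R(Iv)|$ by a multiple of $\|R\|_{Y_{\mathcal T}^*}\|v\|_{H^1}$. ∎

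These constants are uniform over coefficients $\kappa$ with common spectral bounds. Theorem 4.3 therefore also applies when the control enters such a coefficient.

## 7. Examples.

**7.1. A distributed control problem.** Problem 7.1 of [26] reads

$$\min\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{s.t.}\quad-\Delta y+y^3=u,\quad y\in H_0^1(\Omega).$$

Let $d\in\{2,3\}$, $\alpha>0$ and $U_{\mathcal T}=Y_{\mathcal T}$. Then $l_u=\alpha u-\lambda$, and

$$r(p)=(u-y^3,\ y_d-y-3y^2\lambda)\in H=L^2(\Omega)^2$$

is Lipschitz continuous on bounded sets. So Theorem 4.7 applies to every run with bounded iterates.

If $y_d\in H^1(\Omega)$, as in [26], we can use the smaller space $Z=H^1(\Omega)^2$, which matters for elements of higher order. Let $(\tilde y,\tilde\lambda)=A^{-1}Jr(p_j)$ and $\tilde p_j=(\tilde y,\tilde\lambda/\alpha,\tilde\lambda)$. By (4.1), $\|\tilde p_j-p_j\|=O(\eta_j)$.

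The inverse Dirichlet Laplacian is bounded from $L^2(\Omega)$ into the algebra $H^1(\Omega)\cap L^\infty(\Omega)$; see [15, Theorem 8.16]. Hence $z_j=r(\tilde p_j)$ is bounded in $Z$, and $\|r(p_j)-z_j\|_H=O(\eta_j)$. Theorem 4.8 gives

$$|\mathcal T|\le C_*N_{H^1(\Omega)^2}(c_*\varepsilon/M')+N_0,$$

where $M'$ and $N_0$ depend on the problem, the discretization and the bound on the iterates, but not on $\varepsilon$. No second-order condition has been used.

**7.2. A boundary control problem.** Problem 7.2 of [26] has the state equation $-\Delta y+y^3-y=1$, Neumann control on $\Gamma_C$ and observation on $\Gamma_O$. We take $c_0=1$ and let $U_{\mathcal T}$ consist of the traces of $Y_{\mathcal T}$ on $\Gamma_C$. Then

$$r(p)=\big((1+2y-y^3,\ \mathbf 1_{\Gamma_C}u),\ ((2-3y^2)\lambda,\ \mathbf 1_{\Gamma_O}(y_d-y))\big).$$

Theorem 4.7(a) holds for every run with bounded iterates, although $C_y$ can be singular. Parts (b) and (c) require A.5 in addition.

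**7.3. Theorem 4.6 fails for arbitrary sets of data.** Consider $-y''=g$ on $(0,1)$ with Dirichlet conditions, $\mathcal T_0=\{[0,1]\}$, quadratic elements and the sources $g_t=\mathbf 1_{(0,t)}$.

The derivative of the Galerkin solution is the elementwise $L^2$ projection of $y'$. It is exact outside the element $K$ containing $t$, and the estimator is $O(h_K)$. Each $g_t$ therefore needs only $O(\log(1/\delta))$ elements. On the other hand, if $t$ is the midpoint of an element $K$, then the estimator is at least $h_K^{3/2}/2$. A common grid needs at least $(2\delta)^{-2/3}$ elements.

**7.4. Failure of the classical marking rules.** For $\theta\in(0,1)$ we consider three replacements of (3.1):

- (D) mark a set of minimal cardinality with $\sum_{K\in\mathcal M}\eta_K^2\ge\theta\eta^2$;
- (M) mark all $K$ with $\eta_K^2\ge\theta\max_{K'}\eta_{K'}^2$;
- (F) mark the $\lceil\theta\,\#\mathcal T\rceil$ elements with the largest indicators.

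We use $-y''$ on $(0,1)$ with Dirichlet conditions, $\mathcal T_0=\{[0,1]\}$, linear elements and the estimator (6.1). Uniform grids show that $N_H(\delta)=O(1/\delta)$. For $M=1$, the bound of Theorem 4.7 is thus $O(1/\varepsilon)$.

THEOREM 7.1. *Fix $\theta\in(0,1)$, $\tilde c\ge1$ and one of the three rules. There is $c>0$ such that for all small $\varepsilon>0$ there is a problem (1.1) with the following properties.*

*(i) The state equation is $-y''=Su$, where $S$ is a linear map of norm at most 1 from a Euclidean space $U$ into $L^2(0,1)$. The objective is smooth, and it and its first two derivatives are bounded independently of $\varepsilon$.*

*(ii) Run Algorithm 3.1 with this rule, a suitable starting point and exact trust-region SQP steps of radius $\sqrt2$. Then $\|r(p_j)\|_H\le1$ for all $j$. The final grid has at least $c\varepsilon^{-4/3}$ elements for (D) and (M), and at least $e^{c/\varepsilon}$ elements for (F).*

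*Proof.* Let $\delta=2\tilde c\varepsilon$, and let $n$ be the largest power of two with $8n^2\delta^2\le1$. A *pattern* on a grid is a family of numbers $t_K\ge0$ with

$$\sum_Kt_K=1,\qquad\sum_Kt_Kh_K^{-2}\le2n^2.$$

We first choose $m\le2n$ patterns such that the rule, applied to $\eta_K^2\propto t_K$, generates grids $\mathcal T_0,\dots,\mathcal T_m$ with $\mathcal T_m$ large. Then we realize these patterns by an optimization run.

*Patterns for (D) and (M).* A pattern concentrated on one element marks only that element. With $n-1$ such patterns we reach the uniform grid with $n$ elements.

Let $\ell$ be the largest power of two with $4\ell^3\le\theta n$. We now refine the last quarter of $(0,1)$ to mesh size $1/(n\ell)$ by bisecting $\ell$ of its longest elements in each step. This takes fewer than $n/4$ steps.

For (D), give $2/n$ to each of the $\ell$ selected elements and $2(1-\theta)/n$ to each of the $n/2$ elements in the left half. Give the remainder $\theta-2\ell/n\ge2/n$ to an element of length $1/n$ in the third quarter; there are enough of these for all steps. This element and the selected ones carry exactly $\theta$, and their values exceed all others. So they form the unique minimal set.

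For (M), give $2/(\theta n)$ to each selected element and distribute the remainder equally over the left half. Each element there receives less than $2/n$, so exactly the selected elements are marked.

In both cases $\sum_Kt_Kh_K^{-2}\le n^2(1+2\ell^3/(\theta n))\le2n^2$. The final grid has at least $n\ell/4\ge c\varepsilon^{-4/3}$ elements.

*Patterns for (F).* We can enforce any marked set of the prescribed size that contains an element of length at least $1/n$. To do so, put almost all weight on that element and tiny positive weights on the other members.

First mark the longest elements until $\#\mathcal T\ge n/4$. The lengths differ at most by a factor of two throughout, and at the end $\#\mathcal T<n/2$. So all lengths exceed $1/n$.

Now reserve $m'=\lfloor(1-\theta)n/4\rfloor$ elements. In each of $m'$ further steps, mark one reserved element and fill up the marked set with unreserved ones, of which there are at least $\theta\,\#\mathcal T$. The final grid has at least $(1+\theta)^{m'}\ge e^{c/\varepsilon}$ elements.

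*The state equation.* For $0\le k<m$ let $(t_K)$ be the pattern on $\mathcal T_k$, and let $\omega_k\in(\delta^2,4\delta^2]$. On each half of each $K\in\mathcal T_k$ let $g_k$ be a multiple of the Legendre polynomial of degree $k+2$, scaled such that

$$h_K^2\|g_k\|_{L^2(K)}^2=\omega_kt_K.$$

Put $g_m=0$. The $g_k$ are mutually orthogonal, and $\|g_k\|_{L^2}^2\le8n^2\delta^2\le1$.

The Galerkin solution for $g_k$ vanishes on $\mathcal T_k$ and on $\mathcal T_{k+1}$. Its squared indicators on $\mathcal T_k$ are $\omega_kt_K$. Its squared estimator on $\mathcal T_{k+1}$ is $\omega_k\big(1-\frac34\sum_{K\in\mathcal M_k}t_K\big)$. We fix $\omega_k$ so close to $\delta^2$ that this is at most $\delta^2$.

Let $U=U_{\mathcal T}=\mathbb R^{m+1}$ with unit vectors $e_0,\dots,e_m$, and let $Se_k=g_k$. Then $\|S\|\le1$.

*The objective.* We prescribe values and derivatives at the iterates, as is common in worst-case examples [7]. Let $\psi$ be smooth, equal to 1 near 0 and equal to 0 on $[1/4,\infty)$. Set

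$$f(y,u)=\sqrt2\,\varepsilon\sum_{k<m}\psi(|u-e_k|^2)\,\big(2(m-k)-(e_{k+1}-e_k)\cdot(u-e_k)\big).$$

The summands have disjoint supports and $\varepsilon m\le1$. This proves (i).

*The run.* Start at $(0,e_0,0)$. At $(0,e_k,0)$ on $\mathcal T_k$, $k<m$, we have $\chi=2\varepsilon$ and $\eta>\delta=\tilde c\chi$. So the grid is refined to $\mathcal T_{k+1}$. There $\chi=2\varepsilon$ and $\eta\le\delta$, and an SQP step follows.

The iterate is discretely feasible, and the Hessian of the Lagrangian vanishes. The control step is therefore the steepest descent step of length $\sqrt2$, namely $e_{k+1}-e_k$. The state step and the new multiplier are zero. Actual and predicted reduction both equal $2\sqrt2\,\varepsilon$, so the step is accepted.

At $(0,e_m,0)$ we have $\eta=\chi=0$, and the algorithm stops on $\mathcal T_m$. ∎

These objectives are constructed for the purpose and depend on $\varepsilon$. They show that Theorem 4.7 is false for the classical rules. They do not show that these rules perform badly on typical problems.
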